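# Hardness of Exact Returns in Markov Decision Processes by Counting Modulo $n$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider EXACT-MDP, the problem of deciding whether some stationary deterministic policy of a discounted Markov decision process has a prescribed expected return. The theorem of Foote and Chu states that this problem is strongly NP-complete. We prove it by reading one Bellman equation modulo $n$. The reduction adds no states to the input graph, sums no series, and has target zero. The original reduction needs a target with an exponentially large denominator, whereas ours keeps every number in the instance polynomially bounded. A variant works for each fixed rational discount factor in $(0,1)$, including discount $\frac12$ with rewards $0$ and $1$. We also note that a standard rounding argument gives, in a few lines, a better guarantee than Foote and Chu's multiobjective approximation algorithm.

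## 1 Introduction

An agent in a Markov decision process (MDP) is usually asked to make its expected return as large as possible, and an optimal policy can be found in polynomial time. With several objectives there is seldom a single best policy, and one wants to know which trade-offs are available. The most basic question of this kind already makes sense for one objective: is a given number the return of any policy?

For policies that assign a fixed action to each state, this question is hard. Our proof rests on the fact that such a policy also assigns a fixed *value* to each state. We choose the rewards so that, starting from value zero, the value increases by one modulo $n$ at every step. The first $n$ states visited then have different values, so they are different states. In a graph with $n$ vertices, the agent must follow a Hamiltonian cycle.

Section 3 gives this proof and compares it with earlier ones. The later sections are not needed for it. Section 4 treats approximation with several objectives, and Section 5 treats fixed discount factors.

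## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP $M=(S,A,P,R,\gamma)$ has finite sets of states and actions, transition probabilities $P$, rewards $R$, and a discount factor $\gamma\in[0,1)$. Each state has a nonempty set of available actions, and all numbers are rational. The MDP is *deterministic* if every transition probability is $0$ or $1$.

A *policy* $\pi$ selects one available action at each state. Its *value* $V^\pi(s)$ is the expectation of $\sum_{t\ge0}\gamma^t r_t$, where $r_0,r_1,\dots$ are the rewards collected from $s$. Conditioning on the first step shows that $V^\pi$ solves the Bellman equations

$$V(s)=\sum_{s'}P(s'\mid s,\pi(s))\,\bigl[R(s,\pi(s),s')+\gamma V(s')\bigr],\qquad s\in S. \tag{1}$$

It is the only solution, because the difference $z$ of two solutions satisfies $\|z\|_\infty\le\gamma\|z\|_\infty$.

### 2.2 Decision Problems

An instance of EXACT-MDP consists of an MDP, a start state $s_0$, and a rational target $T$. The question is whether $V^\pi(s_0)=T$ for some policy $\pi$.

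A problem in NP is *strongly NP-complete* if it remains NP-hard when all numerators and denominators in the instance are bounded in absolute value by a polynomial in its length [Garey and Johnson, 1978]. On such instances a pseudopolynomial-time algorithm runs in polynomial time.

We reduce from HAMILTONIAN-CYCLE, which asks whether a directed graph has a cycle visiting every vertex exactly once, and is NP-complete [Karp, 1972]. We may assume that the graph has at least two vertices, no loops, and an edge leaving every vertex.

## 3 Hardness of the Exact Problem

Papadimitriou and Yannakakis [2000] use pseudopolynomial algorithms for exact problems to approximate Pareto sets. Foote and Chu stated the following theorem to rule out that approach for MDPs.

**Theorem 1.** EXACT-MDP *is strongly NP-complete, even for deterministic MDPs and $T=0$. In particular, it has no pseudopolynomial-time algorithm unless P = NP.*

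*Proof.* A proposed policy can be checked in polynomial time by solving the linear system (1), so the problem is in NP.

Let $G$ be a directed graph on $n$ vertices. Take its vertices as the states, let $s_0$ be any one of them, and put $\gamma=1/(n+1)$ and $T=0$. For $i\in\{0,\dots,n-1\}$ write $i^+=(i+1)\bmod n$. For each edge $(u,v)$ and each $i$, give $u$ an action $(v,i)$ that moves to $v$ with reward $i-\gamma i^+$. This takes polynomial time, and all numerators and denominators are at most $n^2$ in absolute value. When $\pi(u)=(v,i)$, the Bellman equation at $u$ rearranges to

$$V(v)-i^+=(n+1)\bigl(V(u)-i\bigr). \tag{2}$$

Suppose $G$ has a Hamiltonian cycle $v_0,\dots,v_{n-1}$, numbered so that $v_0=s_0$. Let $\pi(v_i)=(v_{i^+},i)$. Setting $V(v_i)=i$ makes both sides of (2) zero at every state, so $V^\pi(s_0)=0$.

Conversely, suppose $V^\pi(s_0)=0$, and let $s_0,s_1,\dots$ be the walk that $\pi$ follows. By (2), if $V^\pi(s_t)$ is an integer, then $V^\pi(s_{t+1})$ is an integer congruent to $V^\pi(s_t)+1$ modulo $n$. Hence

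$$V^\pi(s_t)\equiv t\pmod n\qquad\text{for all }t.$$

So $s_0,\dots,s_{n-1}$ are distinct and exhaust the vertices, and $s_n$ can only be $s_0$. This is a Hamiltonian cycle. □

For example, when $n=3$ we have $\gamma=\frac14$, and each edge offers the rewards $-\frac14,\frac12,2$. Collecting them in this order around a triangle gives its vertices the values $0,1,2$. Since $s_0$ was arbitrary, the proof also covers the version of the problem in which the start state may be chosen along with the policy.

The idea of reducing from a Hamiltonian problem is taken from Foote and Chu. They adjoin a terminal state to the graph and pay $1$ for each edge traversed. They then evaluate separately the policies that loop and those that stop, and take the return of a Hamiltonian path as the target. At $\gamma=\frac12$ this is

$$T=\frac{2^{n-1}-1}{2^{n-2}}.$$

Their argument proves hardness with small numbers *in the MDP*. It does not exclude an algorithm whose running time is polynomial in the denominator of $T$, so strong NP-hardness in the sense of Section 2.2 requires a further step. In the proof above, equation (2) replaces the terminal state, the geometric sums and the division into cases, and no further step is needed.

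Among related results, Chatterjee et al. [2006] show that realizing a value vector by a stationary deterministic policy is NP-complete. Dibangoye et al. [2025, Appendix D] also treat exact values using Hamiltonian paths and a geometric sum as the target. Gerlach et al. [2025] reduce from Hamiltonian path to prove strong NP-completeness of deciding whether such a policy can make two reachability probabilities equal.

Our ingredients also have precedents. Rewards of the form $i-\gamma i^+$ resemble the shaping rewards of Ng et al. [1999]. Tracking the discounted sum that remains to be collected is the "gap" technique of Boker et al. [2015], developed further by Bertrand et al. [2026]. The contribution here is to make this remaining sum count the steps, by taking $1/\gamma\equiv1\pmod n$.

Foote and Chu's instances have a fixed discount factor and a fixed set of rewards. Both features can be kept, with a small target, by counting multiplicatively. The details are in Section 5.

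**Theorem 2.** *Fix $\gamma=p/q$ with integers $0<p<q$. Then* EXACT-MDP *is strongly NP-complete for deterministic MDPs with discount $\gamma$ and integer rewards $r$ satisfying $-p<r<q$. In particular, this holds for $\gamma=\frac12$ and rewards in $\{0,1\}$.*

## 4 Approximation with Several Objectives

Foote and Chu also consider MDPs whose rewards are nonnegative vectors with $k$ components. Fix a state $s$ and an action $a$. Let $Q^\pi\in\mathbb R^k_{\ge0}$ be the expected return from taking $a$ at $s$ and then following $\pi$. For a weight vector $w\ge0$, put $\mathrm{OPT}(w)=\max_\pi w\cdot Q^\pi$.

The task is to compute a list of vectors containing a nearly optimal one for every $w$. For deterministic MDPs and fixed $k$, their $\epsilon$-Upper Envelope Value Iteration is stated to do this in polynomial time with ratio

$$\left(\frac1{1+\epsilon}\right)^{|S|}\left(1-\frac{\epsilon\gamma}{1+\epsilon-\gamma}\right).$$

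We do not reanalyze that iteration. A simpler algorithm achieves the better ratio $1/(1+\epsilon)$ and allows random transitions.

The method is not new. Chatterjee et al. [2006] already approximate the Pareto curve of randomized policies in polynomial time, and Diakonikolas and Yannakakis [2008] approximate convex Pareto sets by optimizing weighted sums. Scaling each coordinate by its maximum and then discretizing the weights is familiar from regret-minimizing sets; see Agarwal et al. [2017].

**Theorem 3.** *Fix $k$. Given an MDP with rewards in $\mathbb Q^k_{\ge0}$, a pair $(s,a)$, and a rational $\epsilon>0$, one can compute a set $\Pi$ of at most $(\lceil k/\epsilon\rceil+1)^k$ policies such that*

$$\frac{\mathrm{OPT}(w)}{1+\epsilon}\le\max_{\pi\in\Pi}w\cdot Q^\pi\le \mathrm{OPT}(w)\qquad\text{for all }w\ge0.$$

*The running time is polynomial in the input length and $1/\epsilon$.*

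### 4.1 The Algorithm

A single-objective MDP has a policy that is optimal from all states at once, and linear programming finds one in polynomial time (see Littman et al. [1995]). Applied to the reward $u\cdot R$ for a rational vector $u$, this gives a policy $\pi_u$ attaining $\mathrm{OPT}(u)$.

1. Compute $\max_\pi Q^\pi_j$ for each objective $j$. Discard the objective if this is zero, and otherwise rescale its rewards so that the maximum is $1$.
2. With $m=\lceil k/\epsilon\rceil$, return $\pi_u$ for every weight vector $u$ with entries in $\{0,\dots,m\}$.

### 4.2 Complexity

The algorithm solves at most $k+(m+1)^k$ single-objective MDPs. Each has polynomial length, since the scale factors are themselves computed in polynomial time. The vectors $Q^\pi$ for $\pi\in\Pi$ are obtained from (1).

### 4.3 Error Bounds

Rescaling the objectives only reparametrizes the weights, so we work in the units of step 1. The upper bound is immediate, and so is the lower bound if $w$ vanishes on the remaining objectives.

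Otherwise, scale $w$ so that its largest entry is $m$, and round its entries down to integers to obtain $u$. Some entry of $u$ equals $m$, so $\mathrm{OPT}(u)\ge m$. All entries of $w-u$ and of every $Q^\pi$ lie in $[0,1]$. Therefore

$$\mathrm{OPT}(w)\le\mathrm{OPT}(u)+k\le(1+\epsilon)\,\mathrm{OPT}(u)\le(1+\epsilon)\,w\cdot Q^{\pi_u}.$$

This proves Theorem 3. □

## 5 Appendix: Proof of Hardness for a Fixed Discount Factor

We prove Theorem 2. Membership in NP was shown in Section 3. Let $G$ be a directed graph on $n$ vertices, and let $d$ be the least prime not dividing

$$D=pq\prod_{\ell=1}^{n-1}(q^\ell-p^\ell).$$

Since $0<D\le q^{n^2}$, the integer $D$ has $O(n^2)$ prime factors. Chebyshev's estimate says that the $j$th prime is $O(j\log j)$ [Hardy and Wright, 1979]. Thus $d=O(n^2\log n)$, and $d$ can be found by trial in polynomial time.

Let $g=qp^{-1}$ modulo $d$, and let $N$ be its multiplicative order. By the choice of $d$, we have $n\le N<d$. Enlarge $G$ to $N$ vertices by replacing one vertex with a directed path on $N-n+1$ vertices, with the old incoming edges entering its first vertex and the old outgoing edges leaving its last. This does not change whether $G$ has a Hamiltonian cycle.

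Take the vertices as states, let $s_0$ be any one of them, and put $T=q/d$. For each edge $(u,v)$ and each integer $r$ with $-p<r<q$, give $u$ an action $(v,r)$ that moves to $v$ with reward $r$. The construction takes polynomial time, and all its numbers are polynomially bounded. In terms of $y=(d/q)V$, the target condition is $y(s_0)=1$, and the Bellman equation for $\pi(u)=(v,r)$ is

$$q\,y(u)=d\,r+p\,y(v). \tag{3}$$

Suppose $v_0,\dots,v_{N-1}$ is a Hamiltonian cycle with $v_0=s_0$, and read indices modulo $N$. Let $y(v_i)\in\{1,\dots,d-1\}$ represent $g^i$. Then

$$r_i=\frac{q\,y(v_i)-p\,y(v_{i+1})}{d}$$

is an integer strictly between $-p$ and $q$. For the policy $\pi(v_i)=(v_{i+1},r_i)$, this $y$ solves (3) at every state. Hence $V^\pi(s_0)=T$.

Conversely, suppose a policy has $y(s_0)=1$, and let $s_0,s_1,\dots$ be its walk. By (3) and induction, $y(s_t)$ is an integer divided by a power of $p$, and its residue modulo $d$ is $g^t$. Since $g$ has order $N$, the states $s_0,\dots,s_{N-1}$ are distinct and exhaust the vertices, and $s_N$ can only be $s_0$. This is a Hamiltonian cycle. □

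## References

Pankaj K. Agarwal, Nirman Kumar, Stavros Sintos, and Subhash Suri. Efficient algorithms for $k$-regret minimizing sets. arXiv:1702.01446, 2017.

Nathalie Bertrand, Pranav Ghorpade, Senthil Rajasekaran, Sasha Rubin, and Moshe Y. Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.

Udi Boker, Thomas A. Henzinger, and Jan Otop. The target discounted-sum problem. In *Proceedings of LICS*, pages 750–761, 2015.

Krishnendu Chatterjee, Rupak Majumdar, and Thomas A. Henzinger. Markov decision processes with multiple objectives. In *Proceedings of STACS*, LNCS 3884, pages 325–336, 2006.

Ilias Diakonikolas and Mihalis Yannakakis. Succinct approximate convex Pareto curves. In *Proceedings of SODA*, pages 74–83, 2008.

Jilles Steeve Dibangoye, Thibaut Le Marre, Ocan Sankur, and François Schwarzentruber. On dynamic programming theory for leader-follower stochastic games. arXiv:2512.05667, 2025.

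Davis Foote and Brian Chu. Polynomial time approximate solutions to Markov decision processes with many objectives. CS 270 final project, UC Berkeley, undated.

Michael R. Garey and David S. Johnson. "Strong" NP-completeness results: Motivation, examples, and implications. *Journal of the ACM*, 25(3):499–508, 1978.

Lina Gerlach, Tobias Winkler, Erika Ábrahám, Borzoo Bonakdarpour, and Sebastian Junges. Efficient probabilistic model checking for relational reachability (extended version). arXiv:2505.16357, 2025.

G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, fifth edition, 1979.

Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

Michael L. Littman, Thomas L. Dean, and Leslie Pack Kaelbling. On the complexity of solving Markov decision problems. In *Proceedings of UAI*, pages 394–402, 1995.

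Andrew Y. Ng, Daishi Harada, and Stuart Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *Proceedings of ICML*, pages 278–287, 1999.

Christos H. Papadimitriou and Mihalis Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, pages 86–92, 2000.
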